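\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}

\title{Frozen Snakes-in-the-Box and a Worst-Case Separation\\ Between Snake and Snakepit Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snake is an induced path in the hypercube $Q_n$, and a snakepit is an induced union of paths. Orland et al.\ found record snakes by letting local search pass through snakepits. We prove that, for large $n$ and in the worst case, this relaxation makes the difference between keeping almost all of a snake's length and losing almost all of it. We construct an induced cycle on $(2^{-11}-o(1))2^n$ vertices such that every outside vertex with a neighbor on the cycle has one in \emph{every} arc of at least $2200\cdot2^n/n$ vertices. The order $2^n/n$ is best possible. Opening the cycle gives a snake in which every step after the first $O(2^n/n)$ is forced. Any sequence of bounded-dimensional cube surgeries that turns it into a longer snake, using at most $k$ components, must first shrink it to $O(k2^n/n)$ vertices. With no limit on components, any two snakes can be transformed into each other while falling only $O(2^n/\sqrt n)$ vertices below the shorter one.
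\end{abstract}

\section{Introduction}
The vertices of the hypercube $Q_n$ are the vectors of $\F_2^n$, and an edge changes a single coordinate. The snake-in-the-box problem of \citet{kautz} asks for the greatest length $a(n)$ of a \emph{snake}, an induced path in $Q_n$. It is known that $a(n)=\Theta(2^n)$, but the best examples come from heuristic search.

\citet{orland} divide such searches into two kinds. \emph{Construction} extends a snake step by step, and \emph{modification} edits a finished snake locally. They broke the record in dimension $9$ by enlarging the state space of modification to \emph{snakepits}, which may have several components, and by using \emph{cube surgery}, which rebuilds a small subcube. Their explanation is that snakepits open routes between snakes that are otherwise hard to connect.

It is not clear that this is more than a convenience. A search on single snakes can also reach every snake, by retracting and regrowing. What matters is how much length it must give up on the way. One might expect that retracting half of a snake, or allowing a hundred components, always frees enough room to move.

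We show that neither is enough. In large dimensions there are snakes, of length within a constant factor of the optimum, in which any stretch of a $\Theta(1/n)$ fraction already blocks every vertex beside the snake, apart from the one that would close it into a cycle.

Our contributions, the first two for all sufficiently large $n$, are:
\begin{itemize}
\item \textbf{A frozen coil.} We build an induced cycle of positive density in which every arc of at least $2200\cdot 2^n/n$ vertices dominates all the outside neighbors of the cycle (Theorem~\ref{thm:coil}). A construction that begins with a slightly longer arc has no further choices.
\item \textbf{A lower bound for search with few components.} To improve the resulting snake by bounded moves with $o(n)$ components, one must discard all but a vanishing fraction of it (Theorem~\ref{thm:frozen}). The bound does not depend on the objective, the acceptance rule or the running time.
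\item \textbf{An upper bound for search with snakepits.} With unrestricted components, any two snakes are joined by single-vertex moves at a loss of $O(2^n/\sqrt n)$ (Theorem~\ref{thm:sweep}).
\end{itemize}
Table~\ref{tab:main} summarizes the separation. These are worst-case asymptotic results, and they give no new bound on $a(n)$. Sections~\ref{sec:geometry} and~\ref{sec:routing} build the coil, and Section~\ref{sec:landscape} draws the consequences for search.

\begin{table}[t]
\centering
\caption{The number of vertices that can be maintained while the snake $S$ of Theorem~\ref{thm:frozen} is turned into a longest snake by cube surgeries of bounded dimension. Here $|S|=\Theta(2^n)$.}
\label{tab:main}
\vspace{0.2cm}
\begin{tabular}{lcc}
\toprule
allowed states & vertices maintained & as a fraction of $|S|$\\
\midrule
snakes & $O(2^n/n)$ & $O(1/n)$\\
snakepits with at most $k$ components & $O(k2^n/n)$ & $O(k/n)$\\
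all snakepits & $|S|-O(2^n/\sqrt n)$ & $1-O(1/\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\citet{evdokimov} proved that $a(n)=\Theta(2^n)$. The lower constant was raised to $77/256$ by \citet{abbott} and to $17/48$ by \citet{taylor}, while \citet{byrnes} bounded the upper constant away from $1/2$. The constructions of Evdokimov and Taylor join short paths along a Gray code, using a bounded coloring of its edges that goes back to \citet{glagolev}. Lemma~\ref{lem:gray} is a simpler version of that coloring with more colors. A short arc of such a snake stays in a small part of the cube, whereas our arcs must come close to almost every vertex.

Dominating paths and cycles of length $O(2^n/n)$, not required to be induced, were studied by \citet{blass}. The closest analogues of our lower bound are the frozen self-avoiding walks of \citet{madras} and the frozen graph colorings of \citet{cereceda}. A snake cannot be frozen in their strict sense, since it can always retract, so we measure how far it must retract. We know of no earlier bound of this kind for snakes.

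Three further ideas are borrowed. The partition of the cube into cosets of a Hamming code supplies disjoint dominating sets. Our gates adapt the switching of perfect codes that began with \citet{vasilev}. We combine two conditions by a commutator, as in \citet{barrington}. The sweep in Theorem~\ref{thm:sweep} is the usual ordering of the cube by weight \citep{harper}.

\section{Snakes, Snakepits and Moves}
\label{sec:defs}
We identify an induced subgraph with its vertex set, so $|F|$ counts vertices. The unit vectors are $e_1,e_2,\dots$. A \emph{coil} is an induced cycle, and an \emph{arc} of a coil is a subpath. A \emph{snakepit} is an induced subgraph whose components are paths.

\begin{definition}[Move]
A change from a snakepit $F$ to a snakepit $F'$ is a \emph{$d$-move} if every vertex of $Q_n$ has at most $d$ neighbors in $F\setminus F'$.
\end{definition}
For $d\ge1$ this covers any rebuilding of a $d$-dimensional subcube, and any edit that deletes at most $d$ vertices, however many it adds. Every move of the annealer of \citet{orland} is a $48$-move.

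\begin{theorem}
\label{thm:coil}
For all sufficiently large $n$ there are a coil $C$ in $Q_n$ and a vertex set $X$, disjoint from $C$ and with no edge to $C$, such that
\[
|C|+|X|=2^{n-11},\qquad |X|\le 2^{0.9n},
\]
and every vertex outside $C\cup X$ has a neighbor in every arc of $C$ with at least $2200\cdot 2^n/n$ vertices.
\end{theorem}
An arc with $\ell$ vertices has at most $n\ell$ neighbors, so the order $2^n/n$ cannot be lowered.

\begin{theorem}
\label{thm:frozen}
Let $n$ be sufficiently large, and let $S$ be the snake obtained by deleting one vertex of $C$. Every sequence of $d$-moves from $S$ to a longer snake, through snakepits with at most $k$ components, visits a snakepit with at most $2300(k+d+2)2^n/n$ vertices.
\end{theorem}

\begin{theorem}
\label{thm:sweep}
Any two snakes $S,S'$ in $Q_n$ are joined by single-vertex additions and removals through snakepits with at least $\min(|S|,|S'|)-3\cdot2^n/\sqrt n$ vertices and at most $6\cdot 2^n/\sqrt n+2$ components.
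\end{theorem}

\paragraph{Outline of the construction.}
We write $Q_n$ as the product of a cube called the frame with a second cube $Q_N$. Over each frame vertex we place a set that dominates $Q_N$ many times. These sets link up into an induced $2$-regular graph, whose cycles run round the frame in \emph{laps}. The laps fall into $\Theta(n)$ classes, each of which is already dominating. We then use the frame as a circuit that permutes the laps, so that a single cycle runs through the classes one after another.

\section{Building a Frozen Coil: Geometry}
\label{sec:geometry}
Let $n$ be large, and put $N=\lfloor n/7\rfloor$, $g=n-N-6$ and $T=2^g$. The \emph{frame} is $Q_6\times Q_g$, and its \emph{layers} are the sets $Q_6\times\{y\}$. A vertex of $Q_n$ is a pair $(\omega,z)$ with $\omega$ in the frame and $z\in Q_N$. The \emph{fiber} of $H\subseteq Q_n$ over $\omega$ is $\{z:(\omega,z)\in H\}$.

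\subsection{A necklace of squares}
Let $y_0,\dots,y_{T-1}$ be the reflected Gray cycle of $Q_g$, with indices modulo $T$. Its edges are all the edges in direction $1$, the edges $0^{j-2}1{*}s$ in directions $2\le j\le g$, and the closing edge $0^{g-1}{*}$. Here $*$ marks the changing coordinate and $s$ is any suffix.

For $b\in\F_2$, let $E_b$ consist of the $16$ even-weight vectors $x\in Q_6$ with $x_1+x_3+x_5=b$. A \emph{link} is a frame edge from $(x,y_i)$ to $(x,y_{i+1})$ with $x\in E_{i\bmod 2}$. Every frame vertex with $x$ of even weight lies on exactly one link. Two distinct links are \emph{close} if their Gray edges have equal or adjacent endpoints. Each link is close to $O(g)$ others.

\begin{lemma}
\label{lem:gray}
The links can be colored with $160$ colors so that close links have different colors.
\end{lemma}
\begin{proof}
Each Gray edge carries $16$ links. It therefore suffices to color the Gray edges with $10$ colors so that distinct edges with equal or adjacent endpoints differ. Give the closing edge its own color. For every other edge, record the weight of its lower endpoint modulo $3$, and whether its direction is $1$, even, or odd and greater than $1$.

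Suppose that $f,f'$ have the same color and have equal or adjacent endpoints. Their lower weights differ by at most $2$, so they are equal. After exchanging the edges if necessary, the lower endpoint of $f$ is adjacent to the upper endpoint of $f'$. If both edges have direction $1$, this forces $f=f'$. Otherwise $0^{j'-2}11s'$ arises from $0^{j-2}10s$ by changing one $0$ to $1$. Then either $f=f'$ or $j'=j-1$, and the color excludes the second case.
\end{proof}

A \emph{tiling} partitions each layer into squares ($2$-dimensional subcubes) so that the two squares at the ends of any link have no direction in common. In each square, two opposite corners are ends of links. The other two are its \emph{ports}. Layer $y_i$ is \emph{standard} if all its squares have directions $\{1,2\}$ when $i$ is even, and $\{3,4\}$ when $i$ is odd.

If a square has one odd and one even direction, then one of its links comes from the previous layer and the other goes to the next. We call the corresponding corners its \emph{entry} and \emph{exit}.

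\begin{lemma}
\label{lem:necklace}
There is a tiling, standard in all but $15$ layers, in which every square has an entry and an exit, and the $16T$ squares and their links form a single cyclic sequence.
\end{lemma}
\begin{proof}
If all layers are standard then, since $4\mid T$, the squares and links form $16$ cycles. These are the translates of one cycle by the group $E_0$, which is generated by $e_1+e_5$, $e_2+e_6$, $e_3+e_5$ and $e_4+e_6$.

Take two cycles that differ by $e_1+e_5$. In any even-indexed layer, their squares fill a $3$-cube with directions $\{1,2,5\}$. Retiling that cube in directions $\{2,5\}$ exchanges the two exits. The other three generators are treated in the same way, with new directions $\{1,6\}$ in an even-indexed layer and $\{4,5\}$ or $\{3,6\}$ in an odd-indexed layer.

Make $15$ such exchanges along a spanning tree on the $16$ cycles, in distinct and pairwise nonconsecutive layers. Each exchange merges two cycles. The squares at the two ends of a link still have no common direction.
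\end{proof}
We call this cyclic sequence the \emph{necklace}.

\subsection{Filling the fibers}
Let $\Gamma=\F_2^{11}$. Let $K$ be the largest power of two with $50\cdot2^{11}K\le N$, and let $\Xi$ be an $\F_2$-vector space of size $K$. Give each coordinate $j$ of $Q_N$ a \emph{type} $\lambda_j\in\Gamma\setminus\{0\}$ and a \emph{tag} $\xi_j\in\Xi$, so that every possible pair $(\lambda_j,\xi_j)$ occurs at least $50$ times. Put
\[
\lambda(z)=\sum_j z_j\lambda_j,\qquad \xi(z)=\sum_j z_j\xi_j .
\]
The pairs span $\Gamma\times\Xi$, and some three of them sum to zero. Hence $\lambda$, $\xi$ and the parity of the weight together map $Q_N$ onto $\Gamma\times\Xi\times\F_2$.

\begin{definition}[Plan]
A \emph{plan} $P$ consists of a tiling, a coloring of the links by elements of $\Gamma$ in which close links differ, and an \emph{address} for each square. If the two links of a square have colors $a$ and $b$, its address is a coordinate $j$ of $Q_N$ with $\lambda_j=a+b$.
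\end{definition}
The two links of a square are close, so $a+b\ne0$. Let $p,q$ be the corners on the links colored $a,b$, and let $u,u'$ be the ports in a fixed order. Define $H(P)\subseteq Q_n$ by taking the fiber over $\omega$ to be the zero set of $\phi_\omega$, where
\begin{equation}
\label{eq:fibers}
\begin{aligned}
\phi_p(z)&=\lambda(z)+a, &\qquad \phi_u(z)&=\lambda(z)+z_j\lambda_j+a,\\
\phi_q(z)&=\lambda(z)+b, & \phi_{u'}(z)&=\lambda(z)+z_j\lambda_j+b.
\end{aligned}
\end{equation}
Unless $\omega$ is a port and $k$ is its address, we have
\begin{equation}
\label{eq:shift}
\phi_\omega(z+e_k)=\phi_\omega(z)+\lambda_k .
\end{equation}

\begin{lemma}
\label{lem:plan}
The induced subgraph $H(P)$ is $2$-regular. Over a square it consists of the paths
\begin{equation}
\label{eq:path}
(p,z),\ (u^*,z),\ (u^*,z+e_j),\ (q,z+e_j)\qquad(\lambda(z)=a),
\end{equation}
where $u^*=u$ if $z_j=0$ and $u^*=u'$ if $z_j=1$. Its other edges join ends of these paths along links.
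\end{lemma}
\begin{proof}
By \eqref{eq:fibers}, the paths \eqref{eq:path} partition the vertices over the square. The two ends of a link have the same fiber. It remains to exclude further edges. By \eqref{eq:shift} there are none inside a fiber.

For each $(\omega,z)\in H(P)$, the value $\lambda(z)$ is the color of one of the links of the square containing $\omega$. Assign the vertex to that link. Suppose that $(\omega,z)$ and $(\omega',z)$ are adjacent vertices of $H(P)$. Their links are equal or close and have the same color, so they are equal. Thus $\omega$ and $\omega'$ are among the two ends of this link and the four ports beside them. The two squares have no common direction, so these six frame vertices span only the link and the four edges from its ends to the ports. All edges over these have been listed.
\end{proof}

\subsection{Gates}
We now let the plan depend on $z$. A \emph{gate} $G$ is a set $W_G$ of frame vertices with two alternative settings, called states $0$ and $1$. We will use a system of gates on disjoint sets $W_G$ that satisfies the following conditions.
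\begin{enumerate}
\item Every choice of states gives a plan in which each $W_G$ is a union of squares. The fibers over $W_G$ depend only on the state of $G$. The remaining fibers do not depend on the states.
\item There is a subgroup $\Sigma_G\le\Gamma$ such that, in both states, all links meeting $W_G$ have colors in one fixed coset $c_G+\Sigma_G$.
\item The gate has a \emph{control set} $U_G\subseteq Q_N$, invariant under flipping any coordinate whose type lies in $\Sigma_G$.
\end{enumerate}
Let $P_z$ be the plan in which $G$ is in state $1$ exactly when $z\in U_G$, and define
\[
H=\{(\omega,z):(\omega,z)\in H(P_z)\}.
\]

\begin{lemma}
\label{lem:gate}
Each vertex $(\omega,z)\in H$ has the same neighbors in $H$ as in $H(P_z)$. Hence $H$ is an induced $2$-regular subgraph made of paths \eqref{eq:path} joined along links, and each passage through a gate follows a single state.
\end{lemma}
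\begin{proof}
The claim is immediate for frame directions, and for all directions if $\omega$ lies in no gate. Let $\omega\in W_G$ and consider $(\omega,z+e_k)$. If $\lambda_k\in\Sigma_G$, then $z$ and $z+e_k$ give $G$ the same state. Otherwise $\lambda(z+e_k)\notin c_G+\Sigma_G$, and the vertex is absent in both states. Finally, the addresses inside $G$ have types in $\Sigma_G$, so flipping them preserves the state.
\end{proof}

The ends of a path \eqref{eq:path} have opposite parity in $Q_n$, as do the ends of any edge. We can therefore orient the cycles of $H$ so that every such path starts at its even end. We use this orientation from now on.

\section{Building a Frozen Coil: Routing}
\label{sec:routing}
Start with the necklace, and color its links by a set $\Gamma_0\subset\Gamma$ of $160$ colors as in Lemma~\ref{lem:gray}. For each type, fix a \emph{default} coordinate of that type with tag $0$. Unless stated otherwise, a square has the default address for the current colors of its links. A subgroup of $\Gamma$ of order at most $8$ has at least $256$ cosets, so one of them misses $\Gamma_0$. Gates will take their colors from such cosets.

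\subsection{Joining the two directions of travel}
Half of the paths over each square run with the necklace, and half run against it. Our first gate, the \emph{mirror}, connects the two kinds.

Choose an even-indexed layer that is standard, as are the layers before and after it. In it choose a $3$-cube with directions $\{1,2,5\}$. This cube consists of two squares. Removing them cuts the necklace into a \emph{main chain} of at least $8T-1$ squares and a \emph{side chain} of at least $T-1$ squares. Give one interior square of the side chain an address $t$ that has tag $0$ and is not a default coordinate.

Choose a subgroup $\Sigma=\langle\mu,\nu\rangle$ of order $4$ with $\lambda_t\notin\Sigma$, and a coset $c+\Sigma$ missing $\Gamma_0$. If $p$ is one entry of the cube, its four link ends are
\[
p,\qquad p+e_1+e_2,\qquad p+e_1+e_5,\qquad p+e_2+e_5 .
\]
Recolor their links $c$, $c+\mu$, $c+\nu$ and $c+\mu+\nu$. In state $0$ keep the tiling of the cube. In state $1$ tile it in directions $\{1,5\}$, which joins entry to entry and exit to exit. The control set is $\{z:z_t=1\}$. The conditions on gates hold.

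In state $0$ the mirror connects the end of each chain to the start of the other. In state $1$ it connects the two ends, and also the two starts. Crossing the side chain flips $z_t$ exactly once. Thus a path that leaves the main chain passes through the mirror, the side chain and the mirror again, using each state once. It follows that \emph{the path re-enters the main chain at the end where it left}.

Call the paths of $H$ over the main chain \emph{strands}. Every cycle of $H$ alternates between forward and backward strands, with one excursion through the side chain between consecutive strands.

\paragraph{Positions.}
Let $Z$ be the fiber over the first entry of the main chain. As long as the mirror is the only gate, the strand through $z\in Z$ has $Q_N$-coordinate $z+D_i$ on the $i$th link of the chain, for fixed vectors $D_i$ with $\xi(D_i)=0$. We keep these vectors when further gates are added. The \emph{position} of a strand on the $i$th link is its $Q_N$-coordinate plus $D_i$.

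The forward strands start in one parity class $Z^+$ of $Z$, with $|Z^+|=2^{N-12}$. List $\Xi$ as $\xi^1,\dots,\xi^K$. The \emph{classes}
\[
Z_r=\{z\in Z^+:\xi(z)=\xi^r\}
\]
are cosets of $V=\{v:\lambda(v)=0,\ \xi(v)=0,\ v\text{ has even weight}\}$.

Following a cycle from the end of one forward strand to the start of the next defines a permutation $\psi$ of the positions $Z^+$. All addresses used so far have tag $0$, so $\psi$ preserves each class. The gates added below have no net effect on backward strands, and so they do not change $\psi$.

\subsection{Permuting the strands}
\paragraph{Slots.}
A \emph{slot} consists of four consecutive squares of the main chain, together with their five links. Choose slots that all have the same sequence of five colors, so that no link of a slot equals or is close to a link of another slot or of the mirror. Some color sequence occurs $\Omega(T)$ times, and each candidate slot conflicts with $O(g)$ others. A greedy choice therefore gives $\Omega(T/g)$ slots. Since $g\ge6N-6$, there are more than $4\cdot2^{4N}$.

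Call a quadruple $(i,j,i',j')$ of coordinates of $Q_N$, with repetitions allowed, \emph{admissible} if
\[
\lambda_i+\lambda_j=\lambda_{i'}+\lambda_{j'}\neq0
\qquad\text{and}\qquad
v:=e_i+e_j+e_{i'}+e_{j'}\ne0 .
\]
It is \emph{neutral} if also $\xi(v)=0$. Its four types span a subgroup $\Sigma$ of order at most $8$. For each admissible quadruple, fix $c$ such that $c+\Sigma$ misses $\Gamma_0$. Write $Y_\Sigma=\langle e_k:\lambda_k\in\Sigma\rangle$.

To \emph{fill} a slot with the quadruple, make its two middle squares a gate. In state $0$ they have addresses $i,j$, and the three inner links have colors $c$, $c+\lambda_i$, $c+\lambda_i+\lambda_j$. In state $1$ use $i',j'$ instead. The first and third of these colors are the same in both states. In each state the three colors are distinct and lie outside $\Gamma_0$, so we have a plan. The control set may be any coset of $Y_\Sigma$.

The coordinate of a strand on reaching the gate differs from its position before the slot by a constant. A filled slot therefore acts on positions by
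\begin{equation}
\label{eq:slot}
z\longmapsto z+\delta+\mathbf 1_U(z)\,v ,
\end{equation}
where $U$ is a coset of $Y_\Sigma$ of our choice. The vector $\delta$ records the change in the addresses in state $0$. It depends only on the quadruple, because all slots had the same colors.

\paragraph{Modules.}
Take two admissible quadruples, with data $(v,\Sigma,\delta)$ and $(v',\Sigma',\delta')$, such that $\Sigma\cap\Sigma'=\{0\}$. For $z_0\in Z^+$, the cosets $U=z_0+Y_\Sigma$ and $U'=z_0+Y_{\Sigma'}$ meet only in $z_0$. Let $\sigma$ translate $U$ by $v$, and let $\sigma'$ translate $U'$ by $v'$, each fixing all other points. Both are involutions. Their product $\sigma'\sigma$ is a $3$-cycle on
\[
\{z_0,\ z_0+v,\ z_0+v'\}\subseteq Z^+
\]
and an involution on the remaining points.

Fill four successive slots with the two quadruples alternately, using the cosets $U$, $U'+\delta$, $U+\delta+\delta'$ and $U'+\delta'$ in \eqref{eq:slot}. The constant translations cancel, and the net action is $(\sigma'\sigma)^2$. This is a $3$-cycle on the displayed set, and it fixes every other position. Exchanging the two quadruples gives its inverse.

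We call the part of the main chain from the first of these slots through the fourth a \emph{module}. A module is \emph{neutral} if both quadruples are.

Every admissible quadruple has a neutral partner with $\Sigma\cap\Sigma'=\{0\}$. Indeed, take $(a,f,b,f)$, where $a\ne b$ have the same type and tag, and $\lambda_a,\lambda_f$ are independent modulo $\Sigma$.

\begin{lemma}
\label{lem:program}
A permutation of $Z^+$ that preserves every class and is even on each class is a product of at most $2^{4N-1}$ neutral modules.
\end{lemma}
\begin{proof}
We first show that the vectors of neutral quadruples span $V$. Their span contains every sum $e_a+e_b+e_{a'}+e_{b'}$ that lies in $V$, with repetitions allowed. If the four types are not all equal, such a sum is zero or comes from a neutral quadruple after reordering. If they are all equal, choose $f,f'$ of another common type with $\xi_f+\xi_{f'}=\xi_a+\xi_b$, and split the sum as
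\[
(e_a+e_f+e_b+e_{f'})+(e_{a'}+e_f+e_{b'}+e_{f'}).
\]
In particular, the span contains all vectors of $V$ of weight $2$.

Now let $v\in V$ have weight at least $4$. Among any four nonzero types, some three have nonzero sum. Choose three such coordinates in the support of $v$, and a fourth coordinate whose type and tag are the sums of theirs. Adding these four unit vectors lowers the weight of $v$. The spanning claim follows by induction.

Consequently the supports of the neutral $3$-cycles in a class form a connected hypergraph on that class. It is a standard fact that such $3$-cycles generate the alternating group. Let $m=|Z^+|/K\ge5$. The alternating group is transitive on the fewer than $m^3$ ordered triples of distinct points, and our generating set is closed under inverses. Hence every $3$-cycle of the class is the conjugate of a fixed generator by a word of length less than $m^3$. An even permutation is a product of at most $m$ three-cycles. Summing over the classes gives at most $2Km^4\le2^{4N-1}$ modules.
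\end{proof}

\subsection{Ordering the laps}
For each $r<K$, choose an admissible quadruple $(a,f,b,f)$ with $\xi_a+\xi_b=\xi^r+\xi^{r+1}$. With a neutral partner and a base point in $Z_r$, it gives a $3$-cycle on two points of $Z_r$ and one point of $Z_{r+1}$. The classes are large, so these $K-1$ cycles can be chosen disjoint. Put their modules in the last $4(K-1)$ slots. Let $\kappa$ be their product, and put $\theta=\psi\kappa$.

For each $r<K$, the permutation $\theta$ sends exactly one point of $Z_r$ to $Z_{r+1}$, and exactly one point of $Z_{r+1}$ to $Z_r$. Call these points \emph{rising} and \emph{falling}. All other points are \emph{resident}, meaning that $\theta$ keeps them in their class. List $Z^+$ cyclically in the following order:
\begin{quote}
the residents of $Z_1$, its rising point, the residents of $Z_2$, its rising point, \dots, the residents of $Z_K$, and then the falling points of $Z_K,Z_{K-1},\dots,Z_2$.
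\end{quote}
If $z^+$ follows $z$ in this list, then $z^+$ and $\theta(z)$ lie in the same class. So $\pi(\theta(z))=z^+$ defines a permutation $\pi$ that preserves every class.

If $\pi$ is odd on $Z_r$, \emph{drop} one resident $z\in Z_r$ from the list and set $\pi(\theta(z))=z$. This multiplies $\pi$ by a transposition inside $Z_r$. After at most one drop in each class, $\pi$ is even on every class. By Lemma~\ref{lem:program}, we can realize $\pi$ by neutral modules placed before those of $\kappa$. This completes the definition of $H$.

Cut every forward strand on the link that leads into the first module of $\kappa$. The resulting paths of $H$ are the \emph{laps}, and we index them by their starting positions in $Z^+$. Lap $z$ is followed by lap $\pi\theta(z)$. The listed laps therefore form a single coil $C$, in the listed order. Each dropped lap closes up by itself. Let $X$ be the union of the dropped laps. Since $H$ is induced and $2$-regular, no edge joins $X$ to $C$.

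A lap crosses each chain twice and the mirror four times. It thus has $128T$ vertices, at most $8$ of them over any frame vertex. Hence
\begin{equation}
\label{eq:sizes}
|H|=128T\cdot2^{N-12}=2^{n-11},\qquad |X|\le128TK=K2^{n-N+1}\le2^{0.9n}.
\end{equation}
Let $A_r$ be the union of the resident laps of $Z_r$ that were not dropped. It is an arc of $C$ with at most $|H|/K$ vertices.

\subsection{Every class dominates}
\begin{lemma}
\label{lem:dominate}
Every vertex $w=(\omega,z)\notin H$ has a neighbor in each arc $A_r$.
\end{lemma}
\begin{proof}
Each of our control sets $U$ has the following property:
\begin{quote}
$(\ast)$ for any $z'\in Q_N$ and any type $\mu$, the value $\mathbf 1_U(z'+e_k)$ is the same for all but at most one coordinate $k$ of type $\mu$.
\end{quote}
For the mirror, the common value is $\mathbf 1_U(z')$. For a coset of $Y_\Sigma$, it is $\mathbf 1_U(z')$ if $\mu\in\Sigma$, and $0$ otherwise.

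\emph{Step 1: many neighbors of one type.}
If $\omega$ lies in a slot gate $G$ and $\lambda(z)\notin c_G+\Sigma_G$, let $\phi_\omega$ be the function \eqref{eq:fibers} for state $0$. In all other cases, let it be the function for the plan $P_z$. Put $\mu=\phi_\omega(z)$.

In the first case $\mu\notin\Sigma_G$. In the other cases $\mu\ne0$ because $w\notin H$, and moreover $\mu\in\Sigma_G$ if $\omega$ lies in a slot gate $G$. So $\mu$ is always a type. By the common values just listed, the chosen function $\phi_\omega$ is the one in force at $z+e_k$ for all but at most one $k$ of type $\mu$. Discard that $k$, and discard the address at $\omega$. For every remaining $k$ of type $\mu$, equation \eqref{eq:shift} gives
\[
w_k=(\omega,z+e_k)\in H .
\]

\emph{Step 2: their tags.}
Define the \emph{tag of a vertex} $(\omega',z')\in H$ to be $\xi(z')$ if $\omega'$ lies in no module. If $\omega'$ lies in a module, follow the strand to the first entry of that module and take the value of $\xi$ there. We claim that, after at most four more coordinates are discarded, the tag of $w_k$ is $\xi_k+\eta$ for some $\eta$ independent of $k$.

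This is clear outside the modules. Inside a module, the vertices $w_k$ have the same value of $\lambda$, and the same state if $\omega$ lies in a gate. They therefore occupy the same place in their paths \eqref{eq:path}. Trace their strands together toward the first entry of the module. In an ordinary square they all flip the same coordinate. At each of the at most four gates, $(\ast)$ shows that all but one have the same state, and we discard the exception. The coordinates of the surviving strands thus keep the form $z'+e_k$ with a common $z'$. This proves the claim.

Every pair of a type and a tag occurs at least $50$ times, and we have discarded at most $6$ coordinates. Hence at least $44$ of the vertices $w_k$ have tag $\xi^r$.

\emph{Step 3: avoiding exceptional laps.}
Along a resident lap, every vertex has the tag of the lap's class. Indeed, all addresses outside the modules have tag $0$, neutral modules preserve $\xi$, and every module fixes the backward positions. The modules of $\kappa$ have disjoint supports, so they change the class only of a rising or falling point. In the same way, a rising or falling lap has only the tags of the two classes that it connects.

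A vertex with tag $\xi^r$ therefore lies in $A_r$ or in one of at most five other laps: two that leave $Z_r$, two that enter it, and one that was dropped. These laps have at most $40$ vertices over $\omega$. So some $w_k$ lies in $A_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coil}]
The sizes are given by \eqref{eq:sizes}. Consecutive arcs $A_r$ are separated on $C$ by fewer than $K$ laps. These contain at most $|H|/K$ vertices, since $K^2\le|Z^+|$. Thus every arc of $C$ with at least $3|H|/K$ vertices contains some $A_r$, and Lemma~\ref{lem:dominate} applies. By the choice of $K$ we have $K>N/(100\cdot2^{11})$. So for large $n$,
\[
\frac{3|H|}{K}<\frac{300\cdot2^n}{N}\le\frac{2200\cdot2^n}{n}. \qedhere
\]
\end{proof}

\section{The Search Landscape}
\label{sec:landscape}
Write $L=\lceil2200\cdot2^n/n\rceil$.

\paragraph{Construction.}
Every snake that contains an arc of $C$ with $L+2$ vertices lies inside $C$. Otherwise it would contain a vertex outside $C$ and adjacent to $C$, hence outside $X$. That vertex has a neighbor among the $L$ interior vertices of the arc, and this neighbor would have degree $3$. So after an opening of $L+2=O(2^n/n)$ vertices, exactly one step is legal at each turn until the snake has $|C|-1$ vertices.

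\paragraph{Modification with few components.}
The same obstruction survives when the snake is cut into a few pieces.

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
A snake inside $C\cup X$ has at most $|C|-1=|S|$ vertices. So there is a first move $F\to F'$ that introduces a vertex $w\notin C\cup X$. This vertex has at most two neighbors in $F'$, and hence at most $d+2$ in $F$.

The set $F\cap C$ is a union of at most $k$ arcs. Deleting the neighbors of $w$ leaves at most $k+d+2$ arcs. By Theorem~\ref{thm:coil}, each has at most $L-1$ vertices. Therefore, for large $n$,
\[
|F|\le(k+d+2)(L-1)+(d+2)+|X|\le2300(k+d+2)\frac{2^n}{n}.\qedhere
\]
\end{proof}

The proof bounds the size of the state just before the first vertex outside $C\cup X$ is added. For that task the order $k2^n/n$ is exact when $d$ is bounded and $k\le n$.

\begin{proposition}
Let $S$ be a snake with more than $n$ vertices, let $w\notin S$ be adjacent to $S$, and let $1\le k\le n$. Single-vertex moves lead from $S$ to a snakepit containing $w$, through snakepits with at most $k$ components and at least $k(|S|-n)/(n+1)$ vertices.
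\end{proposition}
\begin{proof}
The neighbors of $w$ cut $S$ into at most $n+1$ pieces. Keep the $k$ longest, or all of them if there are fewer. Also keep one neighbor $u$ of $w$ that borders the longest piece, and discard the vertex of $S$ on the other side of $u$, if there is one. This keeps the stated number of vertices, in at most $k$ components. Delete each unwanted stretch from one end to the other, so that the number of components never exceeds its final value. Then attach $w$ to $u$.
\end{proof}

\paragraph{Modification with snakepits.}
With unrestricted components, one snake can replace another behind a thin moving boundary.

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
The moves are reversible, so assume that $|S'|\ge|S|$. Order the $n+1$ weight levels of $Q_n$ cyclically. Since the differences $|S'\cap V_i|-|S\cap V_i|$ have nonnegative sum, some rotation $V_0,\dots,V_n$ of this order makes all their partial sums nonnegative: start just after a minimal partial sum. Edges join only cyclically consecutive levels, and every level has at most $B=2^n/\sqrt n$ vertices.

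First delete $S\cap(V_0\cup V_n)$. Then, in stage $i=0,\dots,n$, delete whatever remains of $S$ in $V_{i+1}$ and afterwards add $S'\cap V_i$. Here $V_{n+1}=\emptyset$, and vertices are changed one at a time. The remaining part of $S$ and the added part of $S'$ are always separated by empty levels, so every state is a snakepit.

In stage $i$, the added levels $V_0,\dots,V_{i-1}$ contain at least as many vertices as they replaced. All other deletions lie in $V_i\cup V_{i+1}\cup V_n$. So at least $|S|-3B$ vertices are present.

Orient both snakes. Every component either contains the last vertex of its snake or is followed on that snake by a missing vertex in $V_i\cup V_{i+1}\cup V_n$. There are therefore at most $2(3B+1)$ components. The initial deletions satisfy the same bounds.
\end{proof}

\paragraph{Energy barriers.}
\citet{orland} minimize the energy $\beta|c(F)-1|-|F|$, where $c(F)$ counts components and $\beta>0$ is fixed. By Theorem~\ref{thm:sweep}, every snake can reach a longest snake while the energy rises by at most $(3+6\beta)2^n/\sqrt n+\beta$. If the number of components is capped at $o(n)$, Theorem~\ref{thm:frozen} shows that their moves can face a barrier of $(1-o(1))|S|=\Theta(2^n)$.

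\section{Conclusion}
In large dimensions a snake can have length proportional to the optimum and still be no help to a local search with few components, because almost all of it must be dismantled before a longer snake can be reached. Snakepits remove this obstruction. In the worst case it matters that fragmentation is penalized rather than capped at any fixed number of components.

Our coil has density about $2^{-11}$, far below the best known snakes, and the construction says nothing about the small dimensions in which records are sought. Two questions remain open. Can a snake of nearly optimal length be frozen in the same way? And how many components are needed to pass between any two snakes while losing $o(2^n)$ vertices? Our results place this number between $\Omega(n)$ and $O(2^n/\sqrt n)$.

\begin{thebibliography}{99}
\small
\bibitem[Abbott and Katchalski(1991)]{abbott}
H.~L. Abbott and M.~Katchalski. On the construction of snake in the box codes. \emph{Utilitas Mathematica}, 40:97--116, 1991.

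\bibitem[Barrington(1989)]{barrington}
D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{Journal of Computer and System Sciences}, 38:150--164, 1989.

\bibitem[Blass et~al.(2001)]{blass}
U.~Blass, I.~Honkala, M.~G. Karpovsky, and S.~Litsyn. Short dominating paths and cycles in the binary hypercube. \emph{Annals of Combinatorics}, 5:51--59, 2001.

\bibitem[Byrnes et~al.(2026)]{byrnes}
K.~M. Byrnes, E.~T. Harley, and F.~Spinu. A constant-density gap for snakes and coils in the hypercube. arXiv:2612.22880, 2026.

\bibitem[Cereceda et~al.(2008)]{cereceda}
L.~Cereceda, J.~van den Heuvel, and M.~Johnson. Connectedness of the graph of vertex-colourings. \emph{Discrete Mathematics}, 308:913--919, 2008.

\bibitem[Evdokimov(1969)]{evdokimov}
A.~A. Evdokimov. On the maximal length of a chain in the unit $n$-dimensional cube. \emph{Matematicheskie Zametki}, 6:309--319, 1969.

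\bibitem[Glagolev and Evdokimov(1970)]{glagolev}
V.~V. Glagolev and A.~A. Evdokimov. The minimal coloring of a certain infinite graph. \emph{Diskretnyi Analiz}, 17:9--17, 1970.

\bibitem[Harper(1966)]{harper}
L.~H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{Journal of Combinatorial Theory}, 1:385--393, 1966.

\bibitem[Kautz(1958)]{kautz}
W.~H. Kautz. Unit-distance error-checking codes. \emph{IRE Transactions on Electronic Computers}, EC-7:179--180, 1958.

\bibitem[Madras and Sokal(1987)]{madras}
N.~Madras and A.~D. Sokal. Nonergodicity of local, length-conserving Monte Carlo algorithms for the self-avoiding walk. \emph{Journal of Statistical Physics}, 47:573--595, 1987.

\bibitem[Orland et~al.(2026)]{orland}
P.~Orland, L.~Fagan, M.~Tarquini, D.~Passaro, M.~Manko, E.~Heyes, A.~Gruen, G.~Butbaia, J.~Tan, and S.~Gukov. New snake-in-the-box records via snakepit surgery and learned construction. arXiv:2607.15270, 2026.

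\bibitem[Taylor(2026)]{taylor}
T.~Taylor. Constructing longer snakes and improved asymptotic bounds in hypercubes. arXiv:2609.27483, 2026.

\bibitem[Vasil'ev(1962)]{vasilev}
Yu.~L. Vasil'ev. On nongroup close-packed codes. \emph{Problemy Kibernetiki}, 8:337--339, 1962.
\end{thebibliography}

\end{document}
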